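# On the Role of Delay in Nearly Matched Strategic Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies how much delay is needed to improve on uncoded transmission in quadratic-Gaussian strategic communication with receiver side information. A Gaussian channel with fixed signal-to-noise ratio $P$ is used once per source sample. Linear strategies are known to reach the Shannon limit exactly when a correlation parameter $a$ vanishes, and we consider the limit $a\to0$. When the side information as a whole is weak, we determine the gap between the transmitter's best $n$-letter cost and the Shannon limit up to a factor $1+o(1)$, uniformly in $n$. This case includes non-strategic Wyner–Ziv source-channel coding at low correlation. No code closes a non-vanishing fraction of the gap left by linear strategies until $n$ reaches $8(1+1/P)a^{-2}\log(1/a)$. Beyond that point, the fraction is found by inverting the reliability function of the infinite-bandwidth Gaussian channel. When the strength of the side information and the conflict of interest are merely bounded, we show that the transition occurs at the same order of delay.

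## I. INTRODUCTION

Consider a transmitter that commits to an encoding rule in order to influence the estimate of a receiver with a different objective. The agents are connected by a Gaussian channel, and the receiver also holds side information (SI). Akyol, Langbort and Başar [1] studied this game for Gaussian variables and quadratic costs. They found that the Shannon limit does not depend on whether the transmitter sees the SI. They also found that single-letter linear strategies attain this limit if and only if a matching condition holds: the combination of variables that the transmitter wants to disclose must be uncorrelated with the SI.

An arbitrarily small perturbation destroys this condition. If the correlation is $a$, long codes improve on linear strategies by an amount of order $a^2$. This work asks how much of that improvement is available at blocklength $n$, as $a\to0$ at a fixed signal-to-noise ratio $P$. Let

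$$n_*=8\left(1+\frac1P\right)\frac{\log(1/a)}{a^2},\qquad \frac n{n_*}\to\nu .$$

For weak SI, we prove that the available fraction tends to

$$0\quad(\nu\le1),\qquad \frac12\left(1-\frac1\nu\right)\quad(1\le\nu\le2),\qquad \left(1-\frac1{\sqrt{2\nu}}\right)^2\quad(\nu\ge2).$$

This is a special case of a formula that holds uniformly in $n$ (Theorem 3). In the strategic problem, the SI can also remain strong while $a\to0$. For bounded SI strength and bounded conflict, we prove that the fraction tends to $0$ if $n/n_*\to0$ and to $1$ if $n/n_*\to\infty$ (Theorem 4). The lower bounds allow randomized encoders and channel feedback.

The scale $n_*$ is shorter than separation suggests. A channel code gives up a rate of order $n^{-1/2}$, which is smaller than $a^2$ only when $n$ is at least of order $a^{-4}$. Our scheme uses no channel code. It quantizes the source coarsely and transmits only the residual, after a rotation that depends on the quantization index. The receiver finds the index by testing which rotation aligns the channel output with the SI.

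We note the closest earlier work. Shannon limits for strategic communication are developed in [1]–[4]. For the non-strategic problem with SI, hybrid schemes that approach the limit appear in [5], [6], and [5] gives a finite-dimensional upper bound in terms of lattice parameters. Zero-delay mappings are optimized numerically in [7], and converses for scalar source codes with SI appear in [8]. Second-order analyses such as [9], [10] fix the source and measure the excess-distortion probability. To our knowledge, the delay needed to improve on uncoded transmission with SI has not been determined before, even in order and even for aligned objectives.

Several ingredients are borrowed. Analog transmission of a quantization residual is standard [11]. Selecting one of many rotations and detecting it blindly resembles selected mapping for peak-power reduction [12]. Our reduction from estimation to channel reliability is in the spirit of the Ziv–Zakai method as used in [13]. Section V uses the Maurey–Pisier interpolation [14], together with a regularity property of Gaussian mixtures similar to that in [15].

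## II. PRELIMINARIES

### A. Notation

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\gamma$ for the standard Gaussian measure on $\mathbb R^n$. Relative entropy is $\mathrm{KL}$, differential entropy is $h$, and $\mathrm{mmse}$ is the minimum mean squared error summed over coordinates. The signal-to-noise ratio $P>0$ is fixed, and

$$q=\frac P{1+P},\qquad \bar q=1-q,\qquad C=\tfrac12\log(1+P).$$

The same letter denotes a source variable and a block of $n$ independent copies. Constants $K,c>0$ may change from line to line.

### B. An Overview of the Noisy Equilibrium

Let $(X,\theta,W)$ be a centered, nondegenerate Gaussian triple with $\mathbb EW^2=1$. The transmitter maps a block of $(X,\theta)$, possibly at random, to $U\in\mathbb R^n$ with $\mathbb E|U|^2\le nP$. The receiver sees $W$ and $Y=U+N$, where $N\sim\gamma$ is independent noise. It knows the encoder and plays its best response $\hat X=\mathbb E[X|Y,W]$. The transmitter's cost is

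$$D_E=\tfrac1n\mathbb E|X+\theta-\hat X|^2 .$$

Let $D_n$ be the infimum of $D_E$ over $n$-letter encoders, and $D_{\rm lin}$ the infimum over single-letter linear ones. Repeating an encoder on independent blocks gives $D_{mn}\le D_n\le D_{\rm lin}$.

The following lemma is the usual diagonalization in Gaussian persuasion [16], applied conditionally on $W$.

**Lemma 1.** *There is an invertible linear change of variables from $(X,\theta)$ to*

$$A=A_0+aW,\qquad B=B_0+bW,$$

*where $a\ge0$ and $A_0,B_0,W$ are independent standard Gaussians, such that every encoder has cost*

$$D_E=D_0-\tfrac1n\big(\lambda\,\mathbb E|\hat A|^2-\mu\,\mathbb E|\hat B|^2\big).\tag{1}$$

*Here $\hat A=\mathbb E[A_0|Y,W]$ and $\hat B=\mathbb E[B_0|Y,W]$. The constants $D_0$ and $\lambda,\mu>0$ depend only on the source.*

*Proof.* Let $(X_0,\theta_0)=(X,\theta)-\mathbb E[(X,\theta)|W]$, with per-letter covariance $\Sigma$. Let hats denote conditional means given $(Y,W)$. Then $X+\theta-\hat X=X_0+\theta-\hat X_0$, and $\hat X_0$ is orthogonal to all functions of $W$. Hence

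$$nD_E=\mathbb E|X_0+\theta|^2-\mathbb E|\hat X_0|^2-2\mathbb E\langle\hat X_0,\hat\theta_0\rangle .$$

The matrix $\Sigma^{1/2}\begin{pmatrix}1&1\\1&0\end{pmatrix}\Sigma^{1/2}$ has negative determinant, so its eigenvalues are $\lambda>0>-\mu$. Take $(A,B)$ to be the coordinates of $\Sigma^{-1/2}(X,\theta)^{\mathsf T}$ in an orthonormal eigenbasis, with signs chosen so that $a\ge0$. □

Thus the transmitter wants to reveal $A$ and conceal $B$, and $\mu/\lambda$ measures the conflict. For any $\Sigma$, every pair $(a,b)$ with $a\ge0$ occurs for some source. We also admit the non-strategic case $\theta=0$. There (1) holds with $\mu=b=0$, with $A$ proportional to $X$ and $B$ an independent dummy variable.

**Shannon Limit:** Put $D_*=D_0-\lambda q$ and $\kappa=(1+P)(1+\mu/\lambda)$. Let $\Delta(y,w)$ be the relative entropy of the posterior law of $(A_0,B_0)$ with respect to $\mathcal N(\hat A,\bar qI)\times\mathcal N(\hat B,I)$. The next lemma is the data processing bound with its slack terms kept.

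**Lemma 2.** *Every encoder satisfies $\mathbb E|\hat A|^2\le nq$ and*

$$\frac{n(D_E-D_*)}{2\lambda\bar q}\ \ge\ I(Y;W)+\mathbb E\Delta+\frac{\kappa-P}2\,\mathbb E|\hat B|^2 .\tag{2}$$

*Proof.* Expanding the relative entropy gives

$$\mathbb E\Delta=I(A,B;Y|W)-nC+\frac{nq-\mathbb E|\hat A|^2}{2\bar q}-\frac{\mathbb E|\hat B|^2}2 .\tag{3}$$

The Markov chain $W-(A,B)-Y$ gives $I(A,B;Y|W)=I(A,B;Y)-I(Y;W)\le nC-I(Y;W)$. Both claims now follow from $\Delta\ge0$, (1), and $\kappa-P=1+\mu/(\lambda\bar q)$. □

The value $D_*$ is the Shannon limit, approached by Wyner–Ziv coding of $A$. By (2), a linear encoder attains it only if it sends a nonzero multiple of $A$ and $a=0$. Conversely, $U=\sqrt PA$ attains it when $a=0$. This is the matching condition of [1, Theorem 9]. That paper writes the disclosed combination with a rate-dependent coefficient, but (1) and (2) show that the same combination $A$ serves at every rate.

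**Linear Strategies:** Suppose $b$ and $\mu/\lambda$ are bounded, and send a multiple of $A+tB$ at full power, where $t=O(a)$. The variance of the input given $W$ is $P'=P/\big(1+(a+bt)^2/(1+t^2)\big)$. By (1),

$$D_E=D_0-\frac{\lambda-\mu t^2}{1+t^2}\cdot\frac{P'}{1+P'}=D_*+\lambda q\bar q\big[(a+bt)^2+\kappa t^2+O(a^4)\big].$$

Choosing $t=-ab/(\kappa+b^2)$ gives, as $a\to0$,

$$D_{\rm lin}-D_*\le(1+o(1))\,\lambda q\bar q\,a^2\frac{\kappa}{\kappa+b^2}.\tag{4}$$

### C. An Auxiliary Problem and Four Known Facts

Let $T\sim\gamma$ and $S=\sqrt s\,T+Z$, where $0<s<1$. Let $V$ be any observation such that $Z\sim\gamma$ is independent of $(T,V)$. Define its excess distortion by

$$\varepsilon(V)=\frac{1+s}n\,\mathrm{mmse}(T|V,S)-\bar q .$$

The answer will be expressed through

$$\ell=\frac12\log\frac ns,\qquad \tau=\frac{nqs}{2\ell},\qquad G_n(s)=q\bar q\,s\,\Phi(\tau),$$

where

$$\Phi(\tau)=\begin{cases}1,&\tau\le2,\\ 1/2+1/\tau,&2\le\tau\le4,\\ 2/\sqrt\tau-1/\tau,&\tau\ge4.\end{cases}\tag{5}$$

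The function $\Phi$ is nonincreasing and $\tau\Phi(\tau)$ is nondecreasing. For $\tau\ge1$ we have $\tau^{-1/2}\le\Phi(\tau)\le2\tau^{-1/2}$. If $\tau\ge1$ and $s\to0$, then $ns\to\infty$, and so $\frac12\log n\le\ell\le\log n$.

Besides Gaussian concentration, we use the following facts.

**(F1) Change of measure.** For laws $\mathbb P,\mathbb Q$ and an event $\mathcal E$,

$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log2,\qquad \mathbb Q(\mathcal E)\le2\mathbb P(\mathcal E)+2\,\mathrm{KL}(\mathbb P\|\mathbb Q).$$

The second bound holds because relative entropy dominates squared Hellinger distance.

**(F2) Talagrand's inequality [17].** Any law $\pi$ can be coupled with $\mathcal N(m,\sigma^2I)$ at mean squared distance at most $2\sigma^2\,\mathrm{KL}(\pi\|\mathcal N(m,\sigma^2I))$.

**(F3) Derivative of entropy [18].** Let $(\Xi_1,\Xi_2)$ be square integrable and independent of $Z\sim\gamma$, and let $S_x=\Xi_1+x\Xi_2+Z$. Then

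$$\frac{d}{dx}h(S_x)=\mathbb E\operatorname{tr}\operatorname{Cov}(\Xi_1+x\Xi_2,\ \Xi_2\mid S_x).$$

**(F4) Infinite-bandwidth reliability [19]** (see also [13]). Fix $\tau,R>0$ and let $\ell\to\infty$. Consider at least $e^{(R-o(1))\ell}$ signals of squared norm at most $2\tau\ell$, in any dimension, observed in standard Gaussian noise. Every decoder has maximal error probability at least $e^{-(E_\tau(R)+o(1))\ell}$, where

$$E_\tau(R)=\begin{cases}\tau/2-R,&R\le\tau/4,\\(\sqrt\tau-\sqrt R)_+^2,&R\ge\tau/4.\end{cases}$$

The link with (5) is that

$$E_\tau(R)<1\quad\text{whenever}\quad R>\tau(1-\Phi(\tau)).\tag{6}$$

## III. CODING BY ROTATIONS

We begin with achievability in the auxiliary problem.

**Theorem 1.** *As $s\to0$, uniformly in $n\ge1$, there is a deterministic encoder $T\mapsto U$ with $\mathbb E|U|^2\le nP$ whose output $Y=U+N$ satisfies $\varepsilon(Y)\le(1+o(1))G_n(s)$.*

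*Proof.* Fix $\eta\in(0,1)$ and put

$$\ell'=(1+\eta)\ell,\qquad t_*^2=\frac{qs}{1+qs},\qquad u_*=\sqrt n\,t_*,\qquad \tau'=\frac{u_*^2}{2\ell'}.$$

We have $\Phi(\tau')\le(1+\eta)(1+qs)\Phi(\tau)$. Since $\eta$ is arbitrary, it suffices to achieve $(1+o(1))q\bar qs\,\Phi(\tau')$.

The encoder $U=\sqrt P\,T$ has $\varepsilon=(1+s)/(1+P+s)-\bar q\le q\bar qs$, which settles $\tau'\le2$. Assume $\tau'>2$, and set

$$u=u_*\sqrt{1-\Phi(\tau')},\qquad t=u/\sqrt n,\qquad v=1-t^2+2t^2/n .$$

Explicitly, $u^2=u_*^2/2-2\ell'$ if $\tau'\le4$, and $u=u_*-\sqrt{2\ell'}$ if $\tau'\ge4$. In both cases $u_*-u=O(\sqrt\ell)$.

*Encoder.* Let $\omega(x)$ be the probability that a uniform unit vector in $\mathbb R^n$ has first coordinate at least $x$. Independently draw $M=\lceil3\log n/\omega(t)\rceil$ uniform unit vectors $c_j$ and $M$ Haar orthogonal matrices $O_j$. Let $J$ be the first index with $\langle T,c_J\rangle\ge t|T|$, and send

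$$U=\sqrt{P/v}\ O_J(T-uc_J).$$

If no such index exists, send $0$. This has probability at most $n^{-3}$.

When $J$ exists, $|T-uc_J|^2\le|T|^2-2ut|T|+u^2$. The right side is nonnegative, and its mean is at most $nv$ because $\mathbb E|T|\ge\sqrt{n-1}$. So every codebook meets the power constraint.

*Distortion when the index is known.* Define the candidates

$$T_j=uc_j+\sqrt{q\bar qv}\ O_j^{\mathsf T}Y .$$

Then

$$T-T_J=\bar q(T-uc_J)-\sqrt{q\bar qv}\ O_J^{\mathsf T}N.\tag{7}$$

The second moment of (7), restricted to the event that $J$ exists, is at most $n\bar qv$. Hence the refined estimate

$$T_J+\frac{\sqrt s\,\bar qv}{1+s\bar qv}\,(S-\sqrt s\,T_J)\tag{8}$$

contributes mean squared error at most $n\bar qv/(1+s\bar qv)$ on that event.

The function $v\mapsto(1+s)\bar qv/(1+s\bar qv)$ equals $\bar q$ at $v=1-t_*^2$, and its slope is at most $(1+s)\bar q$. The resulting excess distortion is therefore at most

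$$(1+s)\,q\bar qs\,\big(\Phi(\tau')+2/n\big)=(1+o(1))\,q\bar qs\,\Phi(\tau').\tag{9}$$

*Finding the index.* The decoder picks the $j$ that maximizes $\cos(T_j,S)$. Condition on $(T,J,c_J,O_J,N,Z)$. For $j\ne J$, the pair $(c_j,O_j)$ has density at most $1/(1-\omega(t))\le2$ relative to its original law. Under the original law, $T_j$ is isotropic. So $\cos(T_j,S)\ge x$ has conditional probability at most $2\omega(x)$.

For $0\le x<1$, a change of variables shows that $\omega(x)$ is proportional to

$$(1-x^2)^{(n-1)/2}\int_0^1z^{(n-3)/2}\big(1-(1-x^2)z\big)^{-1/2}dz .$$

The integral decreases in $x$, so $\omega(x)\le\omega(t)e^{-(n-1)(x^2-t^2)/2}$ for $x\ge t$. Put $\xi=\sqrt n\cos(T_J,S)$. By the union bound, the conditional error probability is at most

$$K\log n\cdot e^{-(1-1/n)\psi(\xi)},\qquad \psi(x)=\tfrac12(x_+^2-u^2)_+ .\tag{10}$$

We next bound $\xi$ from below. Let $\delta=\sqrt{\ell/n}$, and let $Z_0=\langle Z,T_J\rangle/|T_J|$, a standard normal variable. By (7) and Gaussian concentration, outside an event of probability $O(n^{-3})$,

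$$\frac{|T|^2}n=1+O(\delta),\quad \frac{|S|^2}n=1+s+O(\delta),\quad \frac{|T-T_J|^2}n\le\bar q(1-t^2)+O(\delta),\quad |Z_0|=O(\sqrt\ell).$$

When these hold,

$$\cos(T,T_J)\ge\big(1-|T-T_J|^2/|T|^2\big)^{1/2}\ge\sqrt{q+\bar qt^2}-O(\delta).$$

Since $\delta\sqrt{ns}=o(\sqrt\ell)$, we obtain

$$\xi\ge\sqrt{\frac{ns(q+\bar qt^2)}{1+s}}+Z_0-o(\sqrt\ell).$$

The square root equals $u_*$ at $t=t_*$ and is $\sqrt{ns}$-Lipschitz in $t$. It therefore differs from $u_*$ by at most $\sqrt s(u_*-u)=o(\sqrt\ell)$. Thus $\xi\ge u_*+Z_0-o(\sqrt\ell)$.

The function $\psi$ is convex. If $\tau'\ge4$, use its supporting line at $u$ with slope $p=\sqrt{2\ell'}\le u$. If $\tau'\le4$, use its supporting line at $u_*/2\ge u$ with slope $p=u_*/2$. In both cases $p\le\sqrt{2\ell'}$ and

$$\psi(\xi)\ge\ell'+p^2/2+pZ_0-o(\ell).$$

The right side is $O(\ell)$, so the factor $1-1/n$ in (10) changes it by $o(\ell)$. Since $\mathbb Ee^{-pZ_0-p^2/2}=1$, the index is missing or wrongly decoded with probability at most

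$$e^{-\ell'+o(\ell)}+O(n^{-3})=o(e^{-\ell}).$$

*Conclusion.* Use (8) with the decoded index, and project the result onto the ball of radius $2\sqrt n$. If $|T|\le2\sqrt n$, projection does not increase the squared error and bounds it by $16n$. The event $|T|>2\sqrt n$ contributes an amount exponentially small in $n$. So failures add $o(e^{-\ell})$ to (9).

This addition is negligible, because $e^{-\ell}=\sqrt{s/n}\le s\,\Phi(\tau')$. Some codebook performs at least as well as the average, and the conditional mean performs at least as well as our decoder. □

**Remark 1.** Each nat of quantization lowers the total squared error by a constant, whereas a wrong rotation raises it by order $n$. Near the threshold, the index must therefore be recovered with error probability about $1/n$, from about $nqs/2$ nats of evidence. This explains the logarithm in $n_*$.

## IV. A LOWER BOUND FOR EVERY CHANNEL

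The following theorem shows that the scheme above is asymptotically optimal among all observations that carry at most $nC$ nats.

**Theorem 2.** *As $s\to0$, uniformly in $n\ge1$ and in $V$ with $I(T;V)\le nC$,*

$$\varepsilon(V)\ge(1-o(1))\,G_n(s).$$

We argue along an arbitrary sequence of triples $(s,n,V)$ with $s\to0$. We may assume $\varepsilon(V)\le G_n(s)$.

We may also assume $\tau\ge1$. Otherwise, take the least number of independent copies of $(T,V)$ for which $\tau\ge1$. The new value of $\tau$ is at most $2$, so neither $\varepsilon$ nor $G_n$ changes.

Put $L=n\varepsilon(V)/(2\bar q)$. Then $L\le\ell\tau\Phi(\tau)$, and our goal is

$$L\ge(1-o(1))\,\ell\tau\Phi(\tau).\tag{11}$$

Let $\hat T(V,S)=\mathbb E[T|V,S]$ and $\sigma^2=\bar q/(1+s)$. Let $\Delta_T$ be the mean relative entropy of the posterior law of $T$ with respect to $\mathcal N(\hat T,\sigma^2I)$. Expanding as in (3) gives $\Delta_T=I(T;V)-I(V;S)-nC+L$. Hence

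$$I(V;S)+\Delta_T\le L.\tag{12}$$

Introduce a second look $S'=\sqrt s\,T+Z'$ with fresh noise, and let $H=\hat T(V,S')$. Then $Z$ is independent of $(T,V,H)$, and

$$\mathbb E\langle T,H\rangle=\mathbb E|H|^2=nq(1+o(1)),\qquad \mathbb E|H|^4\le3n^2 .$$

Let $\mathbb P$ be the law of $(V,S',T,S)$. Define $\mathbb Q$ by replacing the conditional law of $T$ given $(V,S')$ with $\mathcal N(H,\sigma^2I)$, keeping the channel from $T$ to $S$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=\Delta_T\le L$.

Call an event *rare* if its probability is at most $e^{-\ell+o(\ell)}$. The first lemma says that the two looks lead to nearly the same estimate.

**Lemma 3.** *For each fixed $\eta>0$, the event $|\hat T(V,S)-H|>\eta\sqrt n$ is rare under $\mathbb P$. Moreover, $|H|^2/n\to q$ in probability.*

*Proof.* We have $(L+1)/n\le K\ell\sqrt\tau/n\le K\sqrt\ell\,e^{-\ell}$. By (F1), every event of $\mathbb Q$-probability at most $e^{-cn}$ is therefore rare under $\mathbb P$.

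Under $\mathbb Q$, the law of $T$ given $(V,S',S)$ is $\mathcal N(H_1,\sigma_1^2I)$, where

$$\sigma_1^2=\frac{\sigma^2}{1+s\sigma^2}\to\bar q,\qquad H_1=H+\sqrt s\,\sigma_1^2(S-\sqrt sH).$$

Outside $\mathbb Q$-probability $e^{-cn}$ we have $|H_1-H|=O(\sqrt{sn})=o(\sqrt n)$. The vector $\hat T(V,S)$ is fixed by the conditioning. Gaussian concentration thus gives the following two statements outside $\mathbb Q$-probability $e^{-cn}$, with $c=c(\eta)$:

1. $|T-H|^2\le n(\bar q+\eta^2/8)$.
2. If $|\hat T(V,S)-H|>\eta\sqrt n$, then $|T-\hat T(V,S)|^2>n(\bar q+\eta^2/8)$.

Both hold outside a rare event under $\mathbb P$. Under $\mathbb P$ the two looks are exchangeable, so statement 1 also holds with $\hat T(V,S)$ in place of $H$, outside a rare event. Together with statement 2, this proves the first claim.

Similarly, $\big||T|^2-|H|^2-n\bar q\big|\le\eta(n+|H|^2)$ outside $\mathbb Q$-probability $e^{-cn}$. Since $|T|^2/n\to1$ under $\mathbb P$, the second claim follows. □

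The next lemma proves (11) for $\tau\ge4$, including unbounded $\tau$.

**Lemma 4.** *$L\ge(1-o(1))\,\ell\,(2\sqrt\tau-1)$.*

*Proof.* Fix $\zeta\in(0,1)$. Put $x_0=\zeta\sqrt{s/\tau}\le\sqrt s$, and let $S_x=S-xH$ for $0\le x\le x_0$.

Condition on $(T,V,H)$. With probability tending to one, the event in Lemma 3 has conditional probability at most $e^{-\ell+o(\ell)}$, and $x_0|H|=(\zeta+o(1))\sqrt{2\ell}$. By the Neyman–Pearson lemma, a set of Gaussian measure $e^{-\ell+o(\ell)}$ still has measure $o(1)$ after a shift of at most this length.

So for every $\eta>0$, the estimate $\hat T(V,S_x)$ is within $\eta\sqrt n$ of $H$ with probability $1-o(1)$, uniformly in $x$. Projecting it onto the ball of radius $2\sqrt n$ and using the fourth-moment bound gives

$$\mathrm{mmse}(H|V,S_x)=o(n)\quad\text{uniformly in }x .$$

Apply (F3) conditionally on $V$, followed by the Cauchy–Schwarz inequality:

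$$\Big|\frac d{dx}h(S_x|V)\Big|\le\Big(\mathbb E|\sqrt s\,T-xH|^2\cdot\mathrm{mmse}(H|V,S_x)\Big)^{1/2}=o(n\sqrt s).$$

Let $f(x)$ be the mean relative entropy of the law of $S_x$ given $V$ with respect to $\mathcal N(0,(1+s)I)$. Then

$$f(x)=-h(S_x|V)+\frac{\mathbb E|S_x|^2}{2(1+s)}+\text{const},\qquad \mathbb E|S_x|^2=n(1+s)-(2x\sqrt s-x^2)\,\mathbb E|H|^2 .$$

Since $f(0)=I(V;S)\le L$ and $f(x_0)\ge0$,

$$L\ge f(0)-f(x_0)\ge\frac{nq}2(2x_0\sqrt s-x_0^2)-o(nx_0\sqrt s)=\ell\big(2\zeta\sqrt\tau-\zeta^2-o(\sqrt\tau)\big).$$

Let $\zeta\uparrow1$. □

By passing to subsequences, it remains to treat the following case.

**Lemma 5.** *If $\tau\to\tau_0\in[1,4]$, then $L\ge(\tau_0\Phi(\tau_0)-o(1))\ell$.*

*Proof.* Now $ns=\Theta(\ell)$, so $s=e^{-\ell}\sqrt{ns}=e^{-\ell+o(\ell)}$.

*Reduction to a Gaussian channel.* Given $(V,S')$, couple the two laws of $T$ using (F2). Convexity of relative entropy then gives

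$$\mathrm{KL}(\mathbb P_{V,S',S}\|\mathbb Q_{V,S',S})\le s\sigma^2\Delta_T\le e^{-\ell+o(\ell)} .\tag{13}$$

By (F1), the event in Lemma 3 is rare under $\mathbb Q$ too. Put

$$m=\frac{\sqrt s\,H}{\sqrt{1+s\sigma^2}},\qquad \bar S=\frac S{\sqrt{1+s\sigma^2}} .$$

Under $\mathbb Q$ we have $\bar S=m+\bar Z$, with $\bar Z\sim\gamma$ independent of $(V,m)$. Also $|m|^2/\ell\to2\tau_0$ in probability. Rescaling $\hat T$ gives an estimator $\hat m(V,\bar S)$ for which $|\hat m-m|>\eta\sqrt\ell$ is rare, for every fixed $\eta>0$.

*Small balls have large mass.* Let $\pi_V$ be the law of $m$ given $V$, and let $\mathcal B(m)$ be the closed ball of radius $2\eta\sqrt\ell$ around $m$. Fix $R>\tau_0(1-\Phi(\tau_0))$. We claim that

$$\pi_V(\mathcal B(m))\ge e^{-R\ell}\quad\text{with probability }1-o(1).\tag{14}$$

Suppose instead that this fails with probability at least $2\beta>0$ along a subsequence. Fix $\eta_1>0$. Discard the pairs $(V,m)$ for which $|m|^2>2(\tau_0+\eta_1)\ell$. Also discard those for which $|\hat m-m|>\eta\sqrt\ell$ has conditional probability above $e^{-(1-\eta_1)\ell}$. The discarded pairs have probability $o(1)$.

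Hence, for some value of $V$, the remaining points that violate (14) have $\pi_V$-mass at least $\beta$. Choose a maximal subset of them with pairwise distances greater than $2\eta\sqrt\ell$. Its balls cover all these points, and each ball has mass below $e^{-R\ell}$. So the subset has at least $\beta e^{R\ell}$ elements.

Regard this subset as a code, and decode to the element nearest to $\hat m$. The maximal error probability is at most $e^{-(1-\eta_1)\ell}$. By (F4), $E_{\tau_0+\eta_1}(R)\ge1-\eta_1$. For small $\eta_1$ this contradicts (6), proving (14).

*From mass to mutual information.* Define

$$\Lambda_V(w)=\int e^{\langle z,w\rangle-|z|^2/2}\,\pi_V(dz),$$

so that $\int\Lambda_V\,d\gamma=1$. Restrict the integral defining $\Lambda_V$ to $\mathcal B(m)$ and apply Jensen's inequality. With $\bar m$ the barycenter of $\pi_V$ on that ball,

$$\log\Lambda_V(m+\bar Z)\ge\log\pi_V(\mathcal B(m))+\tfrac12|m|^2-2\eta^2\ell+\langle\bar m,\bar Z\rangle .$$

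The last term is $O(\sqrt\ell)$ in probability, because $\bar m$ is a function of $(V,m)$.

Put $\vartheta=\tau_0-R-3\eta^2$, with $R$ and $\eta$ small enough that $\vartheta>0$. By (14), the event $\log\Lambda_V(\bar S)\ge\vartheta\ell$ has probability $1-o(1)$ under $\mathbb Q$. By (13), the same is true under $\mathbb P$. Under $\mathbb P_V\times\gamma$, its probability is at most $e^{-\vartheta\ell}$. So (F1) gives

$$(\vartheta-o(1))\ell\le\mathrm{KL}(\mathbb P_{V,\bar S}\|\mathbb P_V\times\gamma)=I(V;S)+O(ns^2)\le L+o(1).$$

Let $\eta\downarrow0$ and $R\downarrow\tau_0(1-\Phi(\tau_0))$. □

Lemmas 4 and 5 establish (11), and hence Theorem 2.

## V. NOISY EQUILIBRIUM AT FINITE DELAY

We return to the game. The following theorem determines the equilibrium cost asymptotically, at every blocklength, when the SI is weak.

**Theorem 3.** *Fix $P$ and let $a\downarrow0$. Uniformly in $n\ge1$ and in the other source parameters,*

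$$(1-o(1))\,G_n\!\Big(\frac{a^2}{1+b^2}\Big)\le\frac{D_n-D_*}\lambda\le(1+o(1))\,G_n(a^2).\tag{15}$$

*If also $b\to0$, and in particular in the non-strategic case, then $D_{\rm lin}-D_*\sim\lambda q\bar qa^2$ and, uniformly in $n$,*

$$\frac{D_n-D_*}{D_{\rm lin}-D_*}=(1+o(1))\ \Phi\!\left(\frac{nqa^2}{\log(n/a^2)}\right).\tag{16}$$

*Proof.* For the upper bound, put $s=a^2$, $T=A/\sqrt{1+s}$ and $S=\sqrt{1+s}\,W$. These have the joint law of Section II-C. Apply the encoder of Theorem 1 to $T$. Since $B_0$ is independent of $(A,W,N)$, we have $\hat B=0$. Also $\mathrm{mmse}(A|Y,W)=n-\mathbb E|\hat A|^2$. So (1) gives $D_E-D_*=\lambda\varepsilon(Y)$.

For the lower bound, take any encoder and put

$$s=\frac{a^2}{1+b^2},\qquad T=\frac{A-\mathbb E[A|B]}{\sqrt{1+s}},\qquad S=\sqrt{(1+s)(1+b^2)}\,\big(W-\mathbb E[W|B]\big).$$

Then $T\sim\gamma$ is independent of $B$, and $S=\sqrt s\,T+Z$ with $Z\sim\gamma$ independent of $(A,B,Y)$. The observation $V=(Y,B)$ satisfies $I(T;V)=I(T;Y|B)\le nC$. Dropping the $\mu$ term in (1) and conditioning additionally on $B$ gives

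$$\frac{D_E-D_*}\lambda\ge\frac1n\,\mathrm{mmse}(A|Y,B,W)-\bar q=\varepsilon(V).$$

Theorem 2 completes (15).

If $b\to0$, the two sides of (15) have ratio $1+o(1)$, by the monotonicity of $\Phi$ and $\tau\Phi$. Finally, $D_1\le D_{\rm lin}\le D_*+\lambda q\bar qa^2$, where the second bound comes from sending a multiple of $A$. Together with (15) at $n=1$, this gives the asymptotics of $D_{\rm lin}$, and (16) follows. □

If $n/n_*\to\nu$, the argument of $\Phi$ in (16) tends to $2\nu$. This gives the fractions $1-\Phi(2\nu)$ listed in the Introduction.

Next, we allow $b$ to stay away from zero, which is possible only in the strategic problem. The lower bound in (15) then falls short of the linear cost (4) by a constant factor, so a further argument is needed.

**Theorem 4.** *Fix $P$ and let $a\downarrow0$ with $b$ and $\mu/\lambda$ bounded. Then $D_{\rm lin}-D_*\sim\lambda q\bar qa^2\kappa/(\kappa+b^2)$, and*

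$$\frac{D_n-D_*}{D_{\rm lin}-D_*}\longrightarrow\begin{cases}1,&\text{if } n/n_*\to0,\\0,&\text{if } n/n_*\to\infty.\end{cases}$$

The main case is $n/n_*\to0$. Replacing $n$ by a multiple if necessary, we may assume that $x=na^2$ satisfies $1\le x=o(\log(1/a))$. By (4), it suffices to consider encoders with $D_E-D_*=O(\lambda a^2)$. For these, (1) and Lemma 2 give

$$I(Y;W),\quad \mathbb E\Delta,\quad \mathbb E|\hat B|^2,\quad nq-\mathbb E|\hat A|^2\ =\ O(x).\tag{17}$$

The following lemma says that, at such delays, the SI is not needed to interpret the channel output.

**Lemma 6.** *Under these assumptions, there is a function $\tilde A$ of $Y$ and independent randomness such that $\mathbb E|\hat A-\tilde A|^2=o(n)$.*

*Proof.* Let $\Lambda_y$ now denote the density, relative to $\gamma$, of $W$ given $Y=y$. The density of $W$ given $(A,B)$, relative to $\gamma$, is proportional to $\exp\big(\langle aA+bB,w\rangle-(a^2+b^2)|w|^2/2\big)$. Differentiating the mixture in $w$ gives

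$$g:=\nabla\log\Lambda_y=a\hat A+b\hat B,\qquad \nabla^2\log\Lambda_y\succeq-(a^2+b^2)I,\tag{18}$$

$$\nabla\hat A=\operatorname{Cov}(A,\ aA+bB\mid y,w)-aI .$$

Let $\Gamma$ be the posterior covariance of $(A/\sqrt{\bar q},B)$, with eigenvalues $r_i$. The maximum entropy bound gives $2\Delta\ge\sum_i(r_i-1-\log r_i)$. Since $r-1-\log r\ge c\min\{|r-1|,(r-1)^2\}$, it follows that $\|\Gamma-I\|\le K(1+\Delta)$. Thus $\|\nabla\hat A\|\le a\sqrt n+K(1+\Delta)$. Also $\mathbb E|\log\Lambda_Y(W)|\le I(Y;W)+2$. By (17),

$$\mathbb E\|\nabla\hat A\|,\quad \mathbb E|g|^2,\quad \mathbb E|\log\Lambda_Y(W)|\ =\ O(x).\tag{19}$$

Fix a constant $M\ge1$ and define

$$\mathcal T_y=\{w:\ |\log\Lambda_y(w)|\le Mx,\ \ |g(y,w)|^2\le Mx\}.$$

By (19), $W\notin\mathcal T_Y$ has probability $O(1/M)$. Call $y$ *good* if $\gamma(\mathcal T_y)\ge e^{-2Mx}$. The probability that $W\in\mathcal T_Y$ while $Y$ is not good is at most $e^{-Mx}$.

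Fix a good $y$, and let $\rho(w)$ be the distance from $w$ to $\mathcal T_y$. Gaussian concentration gives $\int\rho\,d\gamma\le2\sqrt{Mx}$. For $(w,w')\sim\gamma\times\gamma$, consider the path

$$w_\phi=w\cos\phi+w'\sin\phi,\qquad 0\le\phi\le\pi/2 .$$

At each $\phi$, its position and velocity are independent standard Gaussians. Integrating the derivative of $\rho(w_\phi)$ shows that $\sup_\phi\rho(w_\phi)$ has mean at most $2\sqrt{Mx}+\pi/2$. This supremum is 1-Lipschitz in $(w,w')$. So the event

$$\mathcal F=\Big\{\sup_\phi\rho(w_\phi)\le6\sqrt{Mx}\Big\}$$

fails with $\gamma\times\gamma$-probability at most $e^{-2Mx}$.

Expanding $\log\Lambda_y$ around a nearest point of $\mathcal T_y$ and using (18), we get $\Lambda_y\ge e^{-KMx}$ wherever $\rho\le6\sqrt{Mx}$. Integration along the path now gives

$$\int_{\mathcal F}|\hat A(y,w)-\hat A(y,w')|\,d(\gamma\times\gamma)\le\frac\pi2\int_{\{\rho\le6\sqrt{Mx}\}}\|\nabla\hat A\|\,d\gamma\le\frac\pi2e^{KMx}\,\mathbb E\big[\|\nabla\hat A\|\ \big|\ Y=y\big].$$

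Let $W'\sim\gamma$ be independent of everything else. On $\{W\in\mathcal T_y\}$, the law of $(W,W')$ given $Y=y$ has density at most $e^{Mx}$ relative to $\gamma\times\gamma$. Combining the preceding bounds with Markov's inequality and (19), we find for each $\eta>0$

$$\Pr\big\{|\hat A(Y,W)-\hat A(Y,W')|>\eta\sqrt n\big\}\le\frac KM+2e^{-M}+\frac{Kx\,e^{KMx}}{\eta\sqrt n},$$

where $K$ does not depend on $M$. The last term tends to zero, because $\sqrt n\ge1/a$ and $x=o(\log(1/a))$. Since $M$ is arbitrary, the probability tends to zero.

Let $\tilde A$ be the projection of $\hat A(Y,W')$ onto the ball of radius $2\sqrt n$. Jensen's inequality gives $\mathbb E|\hat A|^4\le3n^2$ and

$$\mathbb E\big(|\hat A|-\tfrac32\sqrt n\big)_+\le\mathbb E\big(|A_0|-\tfrac32\sqrt n\big)_+=o(\sqrt n).$$

So $|\hat A-\tilde A|^2/n$ tends to zero in probability and is uniformly integrable. □

*Proof of Theorem 4.* Continue with $n/n_*\to0$. Put $t=\mathbb E\langle\hat A,\hat B\rangle/(nq)$, which is $O(a)$ by (17). We bound the three terms on the right of (2) in turn.

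First, $I(Y;W)\ge\frac12\mathbb E|\mathbb E[W|Y]|^2$ by (F2). We have $\mathbb E[W|Y]=\mathbb E[g|Y]$, because $\mathbb E[aA_0+bB_0-W\mid A,B]=0$. Since $\tilde A$ and $W$ are independent given $Y$, the Cauchy–Schwarz inequality gives

$$I(Y;W)\ge\frac{(\mathbb E\langle\tilde A,g\rangle)^2}{2\,\mathbb E|\tilde A|^2}.$$

By Lemma 6, (17) and (19), $\mathbb E\langle\tilde A,g\rangle=nq(a+bt)+o(na)$ and $\mathbb E|\tilde A|^2\sim nq$. Therefore

$$I(Y;W)\ge\tfrac12nq(a+bt)^2-o(x).$$

Second, choose a coordinate uniformly at random, and consider that coordinate of the error pair $(A_0-\hat A,\ B_0-\hat B)$. Its variances are $\bar q+o(1)$ and $1+o(1)$, and its covariance is $-qt$. Let $r$ be its correlation coefficient. Relative entropy with respect to a product law is superadditive and convex. Together with the maximum entropy bound, this gives

$$\mathbb E\Delta\ge-\tfrac n2\log(1-r^2)\ge\tfrac12nqPt^2-o(x).$$

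Third, the Cauchy–Schwarz inequality and $\mathbb E|\hat A|^2\le nq$ give $\mathbb E|\hat B|^2\ge nqt^2$.

Substituting these three bounds into (2),

$$\frac{D_E-D_*}{\lambda q\bar q}\ge(a+bt)^2+\kappa t^2-o(a^2)\ge\frac{\kappa a^2}{\kappa+b^2}-o(a^2).$$

Together with (4) and $D_n\le D_{\rm lin}$, this proves the first limit. Taking $n=1$ gives the asymptotics of $D_{\rm lin}$.

If $n/n_*\to\infty$, then $G_n(a^2)=o(a^2)$, and the second limit follows from (15). □

**Remark 2.** The lower bounds use only the chain $W-(A,B)-Y$ and the inequality $I(A,B;Y)\le nC$. They therefore hold with noiseless feedback of the channel output, with common randomness, and for strategic Wyner–Ziv compression at rate $C$.

**Remark 3.** A transmitter that sees $W$ attains $D_*$ without delay by sending $\sqrt PA_0$, and (3) shows that it cannot do better. Thus $D_n-D_*$ is exactly what the receiver's SI is worth to the transmitter at delay $n$. Theorems 3 and 4 quantify, near the matching condition, the delay required by the absence of rate loss in [1, Theorem 8].

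## VI. DISCUSSION

We have measured how far linear strategies can be improved near the matching condition of [1], at a fixed signal-to-noise ratio. For weak SI, (16) gives the answer at every blocklength, and coding by rotations attains it. For bounded SI strength and conflict, a non-vanishing share of the coding gain requires delay of order $a^{-2}\log(1/a)$, and any larger order yields asymptotically all of it.

Two questions remain. We have not determined the exact transition curve when $b$ stays away from zero. There the transmitter can partly predict $W$ from $B$, which may help it avoid rotation errors. Also, below the threshold we show only that the gain over linear strategies is $o(a^2)$, and its true size is left open.
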